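# A short derivation of the conservative lock-in range for PLL with lead-lag filter and triangular phase detector characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blagov, Kuznetsov, Lobachev, Yuldashev and Yuldashev expressed the conservative lock-in frequency of a second-order PLL with lead-lag filter and triangular phase detector characteristic through a system of two transcendental equations. We give a simpler proof. One first integral produces both equations, and after normalization their sum is a monotone equation in one unknown. This also proves that the solution exists and is unique in the natural domain of the system. An explicit overdamped set of parameters has to be excepted: there the system does not apply, and we prove that the conservative lock-in range equals the hold-in range.

## I. Introduction

A phase-locked loop (PLL) tunes an oscillator to a reference signal. Its lock-in range consists of the frequency errors between which a locked loop can be switched without slipping a cycle. The notion is due to F. Gardner [1], and rigorous definitions were given in [2], [3]. Phase-plane analysis of such models goes back to F. Tricomi [4]. For piecewise-linear loops with an integrating filter, exact formulae were found in [5], [6].

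For the lead-lag filter and the triangular characteristic, the conservative lock-in frequency was computed in [7, Theorem 2]. That is the only proof we know. It finds the eigenvectors of a saddle and continues the separatrix through two domains, solving a Chini equation in each. The substitution used is singular at the phase of the stable equilibrium. Nodes, degenerate nodes and foci are treated separately, and for a focus two branches are matched.

Here we use the reciprocal substitution, which is regular along the whole separatrix and serves for all segments and all types of equilibria. By homogeneity, the two equations of [7] then read

$$\frac{2U}{1+U}=F(r),\qquad \frac{1-U}{1+U}=G(r),$$

where $U$ is the normalized frequency and $F,G$ are decreasing. Their sum is $F(r)+G(r)=1$. This argument (Appendix, parts A–C) replaces the whole proof in [7]. It also gives existence and uniqueness, which are stated there without proof.

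It is taken for granted in [7] that one saddle-to-saddle transition determines the range. The definition also requires control of all smaller frequency steps and inclusion in the pull-in range; the latter difficulty is pointed out in [3]. Lemmas 1–3 and part D of the Appendix supply these points. Part E treats the overdamped case, in which the statement of [7] needs a correction.

The critical transition and the piecewise integration are taken from [7], and the Riccati substitution is classical. V. Carmona and F. Fernández-Sánchez [8] used integrals of rational functions to avoid spectral cases in planar linear systems. For the integrating filter, where the equations are already decoupled, uniqueness was deduced from monotonicity in [6]. Comparison with a separatrix is a standard device [4], [9]. Our Lyapunov function is, up to scaling, that of [7] without the term which makes it periodic.

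## II. Mathematical model and hold-in range

Let $K=K_{\rm vco}>0$, $\tau_1>0$, $\tau_2\ge0$ and $T=\tau_1+\tau_2$. The filter state $x$ and the phase error $\theta_e$ obey

$$\frac{dx}{dt}=\frac{\tau_1v_e(\theta_e)-x}{T},\qquad \frac{d\theta_e}{dt}=\omega_e^{\rm free}-K\,\frac{x+\tau_2v_e(\theta_e)}{T}.\tag{1}$$

Here $\omega_e^{\rm free}$ is the frequency error and $v_e(\theta_e)=v(2\theta_e/\pi)$. The function $v$ is $4$-periodic, with $v(\varphi)=\varphi$ on $[-1,1]$ and $v(\varphi)=2-\varphi$ on $[1,3]$. Put

$$a=\sqrt{\frac{2KT}{\pi}},\qquad b=\frac{a\tau_2}{T}<a,\qquad \xi=\frac{b+1/a}{2},\qquad \eta=\frac{b-1/a}{2},$$

$$\rho=\sqrt{|\xi^2-1|},\qquad \kappa=\sqrt{\eta^2+1},\qquad \mu=\kappa+\eta,\qquad \nu=\kappa-\eta=1/\mu .$$

The constants $\xi,\eta,\rho,\kappa$ are those of [7]. Since $\kappa^2-\xi^2=1-b/a>0$, we have

$$\eta<\xi<\kappa,\qquad 1/a=\xi-\eta<\nu.\tag{2}$$

Introduce $\varphi=2\theta_e/\pi$, $u=\omega_e^{\rm free}/K$ and

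$$p=u-v(\varphi),\qquad y=a\Big(u-\frac{x+\tau_2v(\varphi)}{T}\Big),\qquad w=y-bp .$$

With a dot denoting the derivative in $\tau=at/T$, model (1) becomes

$$\dot\varphi=y,\qquad \dot w=p-y/a.\tag{3}$$

This system is globally Lipschitz in $(\varphi,w)$ and invariant under $(\varphi,y,u)\mapsto(-\varphi,-y,-u)$. On the linear segments of $v$,

$$\dot p=-v'y,\qquad \dot y=p-(1/a+bv')\,y.\tag{4}$$

The equilibria are given by $y=p=0$. For $|u|<1$ they are, modulo $4$, an asymptotically stable point $\varphi=u$ and a saddle $\varphi=-2-u$. For $|u|>1$ there are none. Thus the *hold-in range*, the interval of $|\omega_e^{\rm free}|$ on which a stable equilibrium persists, is $[0,K)$.

## III. Global stability analysis

**Definition 1** [2]. The *pull-in range* is the largest interval $[0,\omega_p)$ of values $|\omega_e^{\rm free}|$, within the hold-in range, for which every solution of (1) tends to an equilibrium.

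### A. Lyapunov function

**Lemma 1.** *For every solution of (3) there is a constant $C$ such that*

$$\int_0^\tau y^2\le au\,\varphi(\tau)+C,\qquad \tau\ge0.\tag{5}$$

*If $\varphi$ is bounded for $\tau\geq 0$, then the solution tends to an equilibrium.*

*Proof.* Along (3),

$$V=\frac{a\,w^2}{2(a-b)}+\int_0^\varphi v-u\varphi\qquad\text{satisfies}\qquad \dot V=-\frac{y^2}{a}-\frac{ab}{a-b}\Big(p-\frac ya\Big)^2\le-\frac{y^2}{a}.$$

As $\int_0^\varphi v$ is bounded, integration gives (5).

If $\varphi$ is bounded, so is $w$, because $V$ does not increase. By LaSalle's principle [10], a bounded solution approaches the largest invariant subset of $\{\dot V=0\}$. On that subset $y\equiv0$, so it consists of equilibria, and these are isolated. ∎

### B. Pull-in range estimate by a barrier

Let $0<U\le1$, $I=[-2-U,\,2-U]$ and $P=U-v$. Consider a continuous function $S$ on $I$ which is smooth on each closed linear segment of $v$, positive inside $I$, and zero at $2-U$. We call it a *barrier of level $U$* if

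- (a) $S\,(S'+1/a+bv')\ge P$;
- (b) $S\ge aP$ wherever $|v|<U$;
- (c) $\int_I S\ge4aU$.

Derivatives at corners are one-sided. When a solution is on the graph $y=S(\varphi)$, (4) and (a) give

$$\frac{d}{d\tau}\big(y-S(\varphi)\big)\le u-U.\tag{6}$$

This yields a *crossing rule* for $u<U$: while $\varphi$ stays in $I$, a solution strictly below the graph remains so. In particular, it cannot arrive at $\varphi=2-U$ from the left, since that requires $y\ge0=S(2-U)$.

**Lemma 2.** *If a barrier of level $U$ exists, then $\omega_p\ge UK$.*

*Proof.* Let $|u|<U$ and suppose that $\varphi$ is unbounded above. For each large $n$, consider the passage through $I+4n$ which ends with the first arrival at the right end and starts with the last preceding visit to the left end.

By the crossing rule, $y\ge S(\varphi-4n)$ throughout this passage. By (c), it contributes at least $4aU$ to $\int y^2d\tau=\int y\,d\varphi$. Now (5) gives $4aUn\le4aun+O(1)$, which is false for large $n$.

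By symmetry $\varphi$ is also bounded below, and Lemma 1 applies. ∎

## IV. Conservative lock-in range

**Definition 2** [2], [7]. The *conservative lock-in range* is the largest interval $[0,\omega_l^c)$ of values $|\omega_e^{\rm free}|$, within the pull-in range, with the following property. If the model is at any equilibrium, stable or not, and $\omega_e^{\rm free}$ is switched within the interval, then no cycle is slipped: $\sup_{t>0}|\theta_e(t)-\theta_e(0)|<2\pi$.

In our variables a cycle has length $4$. The state $(x,\theta_e)$ does not jump, so after a switch from $u_0$ to $u$ the solution starts at a point with

$$v(\varphi_0)=u_0,\qquad y_0=a(u-u_0).$$

**Lemma 3.** *If $S$ is a barrier of level $U$, then $\omega_l^c\ge UK$. If in addition $U<1$, (a) is an equality and $S(U-2)=2aU$, then $\omega_l^c=UK$.*

*Proof.* Inclusion in the pull-in range is Lemma 2. By symmetry and periodicity, it suffices to consider switches with $-U<u_0<u<U$ and $\varphi_0\in\{u_0,\,-2-u_0\}$. By (b), the solution starts in the region

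$$-2-u<\varphi<2-U,\qquad L(\varphi)<y<S(\varphi),$$

where $L(\varphi)=0$ for $\varphi\le U-2$ and $L(\varphi)=-S(-\varphi)$ otherwise.

It never reaches the boundary of this region. The crossing rule excludes the top and the right side, and its mirror image excludes the curved part of the bottom. On the flat part $\dot y=p>0$, and near the left side $\dot\varphi>0$. So $\varphi$ stays in $I$, which has length $4$ and contains $\varphi_0$ in its interior. No cycle is slipped.

For the second claim, switch from the saddle $\varphi_0=U-2$ of $u_0=-U$ to any $u\in(U,1)$. Then $y_0>S(\varphi_0)$, and (6) is an equality with positive right-hand side. Hence $y>S(\varphi)$ while $\varphi\le2-U$. On $[2-U,\,2+U]$ we have $p>0$, so $y$ cannot fall to zero there either.

If $\varphi$ never reached $2+U=\varphi_0+4$, then by Lemma 1 the solution would tend to an equilibrium with $\varphi=u$ or $\varphi=2-u$. This is impossible, since $S>0$ at both points. So a cycle is slipped. ∎

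**Theorem 1.** *Put $M=\frac{\pi(K+\omega)}{2K}$ and $m=\frac{\pi(K-\omega)}{2K}$.*

*(i) Let $\xi<1$ or $\eta>0$. Consider the system for $(\omega,y_{\rm AB})$ formed by*

$$(M-m)^2(a+\nu)^{\nu/\kappa}(a-\mu)^{\mu/\kappa}=(y_{\rm AB}+\nu M)^{\nu/\kappa}(y_{\rm AB}-\mu M)^{\mu/\kappa}\tag{7}$$

*and one of the following equations. If $\xi>1$,*

$$\big(y_{\rm AB}-(\xi-\rho)M\big)^{1-\xi/\rho}\big(y_{\rm AB}-(\xi+\rho)M\big)^{1+\xi/\rho}=(\nu+\xi-\rho)^{1-\xi/\rho}(\nu+\xi+\rho)^{1+\xi/\rho}\,m^2.\tag{8a}$$

*If $\xi=1$,*

$$\frac{M}{M-y_{\rm AB}}+\ln\big(2|y_{\rm AB}-M|\big)=\frac1{\nu+1}+\ln\big(2(\nu+1)m\big).\tag{8b}$$

*If $\xi<1$,*

$$\begin{aligned}\tfrac12\ln\big(y_{\rm AB}^2-2\xi y_{\rm AB}M+M^2\big)&+\frac\xi\rho\Big(\arctan\frac{y_{\rm AB}-\xi M}{\rho M}+\arctan\frac{\nu+\xi}{\rho}\Big)\\&=\tfrac12\ln\big((\nu^2+2\xi\nu+1)m^2\big)+\frac{\pi\xi}{\rho}.\end{aligned}\tag{8c}$$

*This system has exactly one solution with $0<\omega<K$ and $y_{\rm AB}>\mu M$, and for this solution $\omega=\omega_l^c$.*

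*(ii) In the remaining case $\xi\ge1$, $\eta\le0$, we have $\omega_l^c=K$.*

System (7)–(8) is system (8) of [7] in abbreviated notation. The restrictions on the unknowns say only that $\omega$ lies inside the hold-in range and that the bases in (7) are positive. Case (ii) occurs, for example, when $\tau_2=0$ and $K\tau_1\le\pi/8$. It is not separated in [7], but it must be, because its value $\omega_l^c=K$ does not solve the system.

The proof is given in the Appendix.

## V. Numerical example

In case (i), the proof shows that

$$\omega_l^c=\frac{K\,F(r)}{2-F(r)},$$

where $r$ is the only root of $F+G=1$ in $(1/a,\nu)$ and $F,G$ are the decreasing functions (11). Bisection therefore always finds it.

For $\tau_1=0.0633$, $\tau_2=0.0225$, $K=250$ we get $\xi\approx0.620$, $\eta\approx0.349$, $r\approx0.442$ and $\omega_l^c/K\approx0.295$. To this accuracy the value agrees with [7, Fig. 3].

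## VI. Conclusions

Outside the overdamped set $\xi\ge1$, $\eta\le0$, the system of [7] is equivalent to one monotone scalar equation, whose root gives the conservative lock-in frequency. On that set the conservative lock-in, pull-in and hold-in ranges coincide. In neither case does the pull-in range have to be computed separately.

## Appendix: Proof of Theorem 1

In parts A–D we assume that $\xi<1$ or $\eta>0$.

### A. The first integral

For $y>0$ put $q=p/y$. On a segment with $v'=\pm1$, equations (4) give

$$\frac{\dot y}{y}=q-d_\pm,\qquad \dot q=-R_\pm(q),\qquad R_\pm(q)=q^2-d_\pm q\pm1,\tag{9}$$

where $d_+=2\xi$ and $d_-=-2\eta$. Hence

$$y\,h_\pm(q)=\text{const},\qquad h_\pm(q)=\exp\int_0^q\frac{z-d_\pm}{R_\pm(z)}\,dz.\tag{10}$$

The polynomial $R_-=(q+\mu)(q-\nu)$ is negative on $[0,\nu)$. The polynomial $R_+$ is positive on $(-\infty,\nu]$. This is clear for $\xi<1$. Otherwise $\eta>0$, so $\nu<1\le\xi$, and $R_+$ decreases on this half-line to $R_+(\nu)=2\nu(\kappa-\xi)>0$. We use $h_\pm$ only on these intervals.

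To compare with (7)–(8), evaluate the integrals:

$$h_-^2=(1+\nu q)^{\nu/\kappa}(1-\mu q)^{\mu/\kappa},$$

$$h_+^2=\begin{cases}\big(1-(\xi-\rho)q\big)^{1-\xi/\rho}\big(1-(\xi+\rho)q\big)^{1+\xi/\rho},&\xi>1,\\[2pt] (1-q)^2\exp\big(-2q/(1-q)\big),&\xi=1,\\[2pt] R_+(q)\exp\big(-\tfrac{2\xi}{\rho}\arg(1-\xi q+i\rho q)\big),&\xi<1.\end{cases}$$

For $q\ne0$, the argument in the last line equals $\frac\pi2\operatorname{sgn}q-\arctan\frac{1/q-\xi}{\rho}$.

### B. Reduction to one equation

Put $U=\omega/K\in(0,1)$ and $r=M/y_{\rm AB}\in(0,\nu)$. By the formulae above, (7) and (8) are the squared or logarithmic forms of

$$(M-m)\,a\,h_-(1/a)=y_{\rm AB}\,h_-(r),\qquad y_{\rm AB}\,h_+(r)=\nu m\,h_+(-\mu).$$

After division by $M$ these become

$$\frac{2U}{1+U}=F(r):=\frac{h_-(r)}{a\,r\,h_-(1/a)},\qquad \frac{1-U}{1+U}=G(r):=\frac{\mu\,h_+(r)}{r\,h_+(-\mu)}.\tag{11}$$

The left-hand sides add up to $1$. So the system is equivalent to

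$$F(r)+G(r)=1,\qquad U=\frac{F(r)}{2-F(r)}.$$

Both $F$ and $G$ strictly decrease on $(0,\nu)$, because

$$\frac{d}{dr}\ln\frac{h_\pm(r)}{r}=-\frac{1}{r\,|R_\pm(r)|}.$$

At $r=1/a$, which lies in $(0,\nu)$ by (2), we have $F=1$ and so $F+G>1$. As $r\to\nu$ we have $F\to0$. Moreover, $h_+^2/R_+$ decreases, its logarithmic derivative being $-2\xi/R_+$. Therefore, by (2),

$$G(\nu)^2<\frac{\mu^2R_+(\nu)}{\nu^2R_+(-\mu)}=\frac{(\kappa+\eta)(\kappa-\xi)}{(\kappa-\eta)(\kappa+\xi)}<1 .$$

Thus $F+G=1$ has exactly one root $r$ in $(0,\nu)$, and $r>1/a$. At this root $0<F<1$, so $0<U<1$. This proves existence and uniqueness.

### C. The separatrix

Fix these $r$ and $U$, and put $u=U$. Follow the trajectory through $\varphi=-1$, $y=(1+U)/r$, where $q=r$. By (10), $y$ stays positive on each of the first two arcs below, so $\varphi$ is monotone on them.

- Backward in time, with $v'=-1$, the variable $q$ falls from $r$ to $0$, where $\varphi=-2-U$. At $q=1/a$, (10) and (11) give $p=(1+U)F(r)=2U$. This is the point $\varphi=U-2$, $y=2aU$.
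- Forward in time, with $v'=1$, the variable $q$ falls from $r$ to $-\mu$. At that moment $p=-(1+U)G(r)=U-1$, that is, $\varphi=1$.
- Afterwards $v'=-1$ and $q\equiv-\mu$, since $R_-(-\mu)=0$. The trajectory enters the saddle $\varphi=2-U$ along the line $y=\nu(2-U-\varphi)$.

We have obtained a separatrix $y=S(\varphi)$ over $I$ with $S(U-2)=2aU$. In other words, the switch from $-U$ to $U$ carries a saddle to a saddle. This is the condition by which $\omega_l^c$ is identified in [7].

### D. The separatrix is a barrier

Condition (a) holds with equality by (4). Put $W=S-bP$. Then $W'=q-1/a$ by (3).

By part C, $q>1/a$ exactly on an interval $(U-2,\varphi_1)$ with $-1<\varphi_1<1$. Outside this interval $S\ge aP$. At both of its ends $W=(a-b)P$, and $W$ increases between them. Hence $P(\varphi_1)>P(U-2)=2U$, that is, $\varphi_1<-U$. So $v<-U$ on the interval, and (b) follows.

For (c), let $\Lambda$ be the tent function which vanishes at the ends of $I$ and has its vertex at $(U-2,\,2U)$. Then $W\ge(a-b)\Lambda$ on $I$:

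- on $[-2-U,\,U-2]$, because $\Lambda=P$ and $S\ge aP$;
- on $[U-2,\,-1]$, because $W$ increases while $\Lambda$ decreases;
- on $[-1,\,2-U]$, because the inequality holds at both ends, $\Lambda$ is linear, and $W$ is concave ($q$ does not increase).

Since $\int_I\Lambda=\int_IP=4U$, we get $\int_IS=\int_I(W+bP)\ge4aU$. Lemma 3 now gives $\omega_l^c=UK$, which proves (i).

### E. The overdamped case

Let $\xi\ge1$ and $\eta\le0$. Take $U=1$ and $S=P=1-v$. The factor $S'+1/a+bv'$ equals $2\xi-1$ or $1-2\eta$, so it is at least $1$ and (a) holds. Conditions (b) and (c) hold because $a=1/(\xi-\eta)\le1$. By Lemma 3, $\omega_l^c\ge K$. The hold-in range is $[0,K)$, so $\omega_l^c=K$, which proves (ii). ∎

To see that this value does not solve (7)–(8), note that $\omega=K$ means $m=0$. Then (7) forces $y_{\rm AB}=aM\le M$, whereas (8a) would require $y_{\rm AB}=(\xi+\rho)M>M$, and (8b) is undefined.
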